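\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Rats}{\mathbb{Q}}
\newcommand{\FGWNBA}{\textrm{WNBA}\ensuremath{_{\textsf{FG}}}\xspace}
\newcommand{\FGWDBA}{\textrm{WDBA}\ensuremath{_{\textsf{FG}}}\xspace}
\newcommand{\Aut}[1]{\mathcal{#1}}
\newcommand{\BigO}[1]{\mathcal{O}(#1)}
\newcommand{\relu}{\mathit{relu}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\den}{\mathit{den}}
\newcommand{\measure}[1]{\|#1\|}

\begin{document}

\title{Capturing Neural Networks using Small Deterministic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
S\"alzer, Alsmann, Bruse and Lange showed that the graph of a ReLU network $N$ is recognised by a
nondeterministic weak B\"uchi automaton with $2^{\BigO{\measure{N}}}$ states. Determinisation makes this
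bound doubly exponential. We construct a deterministic automaton of the same kind directly. For $m$ inputs,
$n$ outputs, depth $k$, width $W$ and $\beta$-bit fixed-point weights it has
$2^{\BigO{n+mk(\beta+\log W)}}$ states, whereas the earlier nondeterministic bound is
$2^{\BigO{kW^2\beta}}$. For $\beta\ge\log W$ we determine the worst-case number of states for every
architecture, up to a constant factor in the exponent, and find that nondeterminism does not reduce it.
For arbitrary rational weights, the worst-case size is $2^{\Theta(\measure{N}^{3/2})}$ for deterministic
automata and $2^{\Theta(\measure{N})}$ for unambiguous ones.
\end{abstract}

\section{Introduction}

Deep neural networks (DNN) are increasingly trusted with decisions that affect safety, yet their weights
reveal little about the functions they compute. \emph{Verifying} a DNN means proving that it behaves as
specified on all inputs of interest. \emph{Interpreting} it means explaining how its outputs depend on its
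inputs. Already the basic question whether a given set of outputs can be reached is NP-complete
\cite{KBDJK17,SL21}.

S\"alzer, Alsmann, Bruse and Lange \cite{SABL24} treat both tasks with finite automata. They write the
inputs and outputs of a DNN $N$ in binary, on parallel tracks of an infinite word. Their main theorem states
that the resulting language $L_N$ is recognised by a nondeterministic \emph{eventually-always weak} B\"uchi
automaton with $2^{\BigO{\measure{N}}}$ states, where $\measure{N}$ is the total bit length of all weights and
biases. This leaves three questions. First, every single weight contributes to the exponent: is this necessary?
Second, the usual algorithms for complementation, minimisation and probabilities need deterministic automata:
must they cost a second exponential? Third, the optimality argument in \cite{SABL24} assumes
$\mathrm{P}\neq\mathrm{NP}$ and concerns the time needed for the translation: how many states are really needed?

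We answer these questions. Let $N$ have layer dimensions $m=n_0,n_1,\ldots,n_k=n$, all at most $W$, and
$\beta$-bit fixed-point parameters. Our main theorem yields a \emph{deterministic} eventually-always weak
automaton for $L_N$ with
\begin{equation}\label{eq:intro}
 2^{\BigO{m+n+(\beta+\log W)(r_1+\dots+r_k)}}\ \text{states, where } r_i=\min\{n_0,\ldots,n_i\}.
\end{equation}
For fixed $m,n,k,\beta$ this is polynomial in $W$, whereas the bound of \cite{SABL24} is exponential in $W^2$.
For every choice of layer dimensions and every $\beta\ge\log W$, the exponent in \eqref{eq:intro} is optimal up
to an absolute constant factor, even among general nondeterministic B\"uchi automata.

The construction works for arbitrary rational parameters. It has $2^{\BigO{\measure{N}}}$ states whenever
the absolute values of the parameters are at most exponential in the dimensions of their layer, whatever their
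precision. Without any assumption it has $2^{\BigO{\measure{N}^{3/2}}}$ states, and we prove that the exponent
$3/2$ is optimal for deterministic automata. Finally, the bound $2^{\BigO{\measure{N}}}$ can always be met by
an unambiguous automaton. All lower bounds are unconditional.

Sect.~\ref{sec:prelim} fixes notation. Sect.~\ref{sec:translation} contains the translations and
Sect.~\ref{sec:lower} the matching lower bounds. Sect.~\ref{sec:use} gives two applications of determinism, and
Sect.~\ref{sec:outlook} lists remaining questions. The auxiliary lemmas are proved in App.~\ref{sec:proofs}.

\paragraph*{Related work.}
The closest result is Thm.~1 of \cite{SABL24}, whose encoding and acceptance condition we keep. Bollig
\cite{Bol26} presents the automata-theoretic approach for a first-order specification language. Alsmann, Lange
and S\"alzer \cite{ALS26} adapt it to networks evaluated in finite-width arithmetic, using succinctly
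represented nondeterministic automata on finite words. In the present paper, inputs are real and arithmetic is
exact.

Automata for linear real arithmetic were developed by Boigelot et al.\ \cite{BRW98,BJW05}. Klaedtke proved a
doubly exponential bound on the deterministic automata for this theory \cite{Kla08a}, and gave optimal
constructions for single linear constraints over the integers \cite{Kla08b}. Real functions recognised by
automata are studied in \cite{CSV13}. Continuous ones on the unit interval are known to admit deterministic
automata \cite{BG20}. So the issue is the size of a deterministic automaton for $L_N$, not its existence. We are
not aware of an earlier singly exponential bound.

Several of our tools are classical. Using residuals as states for closed $\omega$-languages is treated by Staiger
\cite{Sta83}. Our offsets generalise the states of the automaton for one linear equation \cite{BRW98}. The numbers
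$r_i$, and the idea behind Lemma~\ref{lem:cells}, come from bounds on the number of linear regions by Mont\'ufar
\cite{Mon17} and Serra et al.\ \cite{STR18}. The unambiguous automaton builds on signed-digit on-line arithmetic
\cite{TE77}, in which finite transducers are known to compute rational piecewise affine functions \cite{Kon02}.
Thm.~\ref{thm:nba} uses fooling sets \cite{Bir92}. The main new ingredients are the description and the count of
the residuals of $L_N$, and the networks showing that this count is tight.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary, and $|x|$ is the maximum norm of a vector $x$. Distances refer to this norm.

\subsubsection*{Neural Networks.}
A DNN $N$ with \emph{architecture} $(n_0,\ldots,n_k)$, where $k\ge1$ and all $n_i\ge1$, consists of
\emph{layers} $l_i(x)=\sigma_i(C_ix+b_i)$ for $1\le i\le k$. Here $C_i\in\Rats^{n_i\times n_{i-1}}$,
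$b_i\in\Rats^{n_i}$, and $\sigma_i$ is either the identity or $\relu(x)=\max(0,x)$, applied componentwise.
We always write $m=n_0$ and $n=n_k$. The DNN computes the continuous function
$N=l_k\circ\dots\circ l_1\colon\Reals^m\to\Reals^n$. The rows of $(C_i,b_i)$ are the \emph{nodes} of $l_i$,
and their entries are \emph{parameters}.

A parameter $a/d$ in lowest terms has size $\log(|a|+2)+\log d$.\footnote{The approximate measure of
\cite{SABL24} is $\log|a|+\log d$. The summand $2$ gives $0$ and $\pm1$ a positive size. Sparse
representations are discussed after Thm.~\ref{thm:det}.} The sizes $\measure{v}$, $\measure{l_i}$ and
$\measure{N}$ of a node, a layer and the DNN are the sums of the sizes of their parameters. We write $\den(v)$
and $\den(l_i)$ for the least common denominator of the parameters of $v$ and of $l_i$. For an integer
$\beta\ge1$, a layer has \emph{precision} $\beta$ if there is a positive integer $d\le2^\beta$ such that each of
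its parameters equals $a/d$ for an integer $a$ with $|a|\le2^\beta$.

\subsubsection*{Weak B\"uchi Automata.}
A nondeterministic B\"uchi automaton (NBA) has one initial state, and it accepts an infinite word if some run
on it visits accepting states infinitely often. Its \emph{size} is its number of states. It is
\emph{eventually-always weak} (a \FGWNBA) if no transition leads from an accepting to a non-accepting state.
It is \emph{unambiguous} if no word has two accepting runs, and \emph{deterministic} if each state has at most one
successor per letter. A deterministic \FGWNBA is called a \FGWDBA. An automaton \emph{blocks} when no transition
is available.

The \emph{residual} of a language $L$ by a finite word $u$ is $u^{-1}L=\{w\mid uw\in L\}$.

\subsubsection*{Encodings of reals.}
Let $\Sigma=\{+,-,.\,,0,1\}$. A word over $\Sigma^{m+n}$ is \emph{well-formed} if it consists of a
\emph{sign letter} from $\{+,-\}^{m+n}$, finitely many (possibly zero) \emph{bit letters} from $\{0,1\}^{m+n}$,
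the \emph{dot letter} with a dot on every track, and infinitely many further bit letters. Reading each track as a
signed binary number, most significant bit first, gives a vector $\dec(w)\in\Reals^{m+n}$. Let
\[
 L_N=\{w\text{ well-formed}\mid \dec(w)=(x,N(x))\text{ for some }x\in\Reals^m\}.
\]
As in \cite{SABL24}, this contains \emph{all} encodings of each point of the graph. A finite word $u$ is
\emph{live} if $u^{-1}L_N\neq\emptyset$.

\section{Translating DNN into \FGWDBA}
\label{sec:translation}

A prefix of a word confines the input of $N$ to a box. On this box, a node that is far from the kink of its ReLU
acts as the identity or as zero, so its exact value need not be remembered. The values of the remaining nodes
do matter, but they satisfy many linear dependencies. We turn this into a count of the residuals of $L_N$.

The count involves three quantities per layer. Let $\hat n_i=\max\{n_{i-1},n_i\}$, and put
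\begin{align*}
 r_i&=\min\{n_0,\ldots,n_i\},\\
 M_i&=\max\bigl(\{2,\hat n_i\}\cup\{|c|\mid c\text{ is a parameter of }l_i\}\bigr),\\
 D_i&=\min\Bigl\{\den(l_i)^{r_i},\ \prod\nolimits_{v\in l_i}\den(v)\Bigr\}.
\end{align*}
The measure that takes the place of $\measure{N}$ is
\[
 \mu(N)=m+n+\sum_{i=1}^k\bigl(r_i\log M_i+\log D_i\bigr).
\]

\begin{lemma}\label{lem:measure}
Let $N$ be a DNN.
\begin{enumerate}
\item $\mu(N)\le3\measure{N}+\measure{N}^{3/2}$.
\item Let $c\ge1$. If, for all $i$, the parameters of $l_i$ have absolute value at most $2^{c\hat n_i}$, then
 $\mu(N)\le(3+c)\measure{N}$.
\item If each $l_i$ has precision $\beta_i$, then $\mu(N)\le m+n+\sum_i r_i(2\beta_i+\log\hat n_i)$.
\end{enumerate}
\end{lemma}

Now fix $N$, and abbreviate
\[
 \mu=\mu(N),\qquad U=\prod_{i=1}^kM_i^{r_i},\qquad D=\prod_{i=1}^kD_i,\qquad
 \Lambda_i=\prod_{j=1}^iM_j^3\quad(0\le i\le k).
\]

\subsubsection*{Describing residuals.}
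To treat all positions of a word alike, we multiply the biases by an additional input. For
$z=(x,t)\in\Reals^{m}\times\Reals$ let
\[
 g_0(z)=x,\qquad p_i(z)=C_ig_{i-1}(z)+tb_i,\qquad g_i(z)=\sigma_i(p_i(z)),\qquad G=g_k .
\]
Then $G(x,t)=t\,N(x/t)$ for $t>0$. For a node $v$ of $l_i$, let $p_v$ be the corresponding component of $p_i$.
The \emph{profile} $\pi(z)$ lists, for all $i$ and all nodes $v$ of $l_i$, the truncated value
$\max\{-\Lambda_i,\min\{\Lambda_i,p_v(z)\}\}$. The behaviour of $G$ near $z$ is described by
\[
 \Delta_z\colon[-1,1]^{m+1}\to\Reals^n,\qquad\Delta_z(\zeta)=G(z+\zeta)-G(z).
\]

\begin{lemma}\label{lem:profile}
The function $\Delta_z$ is determined by $\pi(z)$, and its values have norm at most $\Lambda_k$.
\end{lemma}

Let $u$ be a nonempty prefix of a well-formed word. Ignoring the dot, read its tracks as signed binary
integers. This gives $X_u\in\Ints^m$ and $Y_u\in\Ints^n$. Let $T_u=0$ if $u$ has no dot letter, and $T_u=2^j$ if
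it has $j$ letters after the dot letter. Put $z_u=(X_u,T_u)\in\Ints^{m+1}$. The \emph{type} of $u$ consists of
its sign letter, a flag saying whether it contains the dot letter, the profile $\pi(z_u)$, and the
\emph{offset} $e_u=Y_u-G(z_u)$.

\begin{lemma}\label{lem:type}
Prefixes of the same type have the same residual. If $u$ is live, then $e_u$ is within distance $1$ of a value of
$\Delta_{z_u}$.
\end{lemma}
\begin{proof}
The flag determines for which $w$ the word $uw$ is well-formed. Take such a $w$, with bit letters
$a_1,a_2,\ldots$, and obtain $(\xi,\eta)\in[-1,1]^{m}\times[-1,1]^n$ from $\sum_j2^{-j}a_j$ by attaching the signs
of $u$. Let $\tau=0$ if the dot letter is in $u$, and $\tau=2^{-j}$ if $w$ has $j$ letters before the dot letter.
In both cases $T_u+\tau>0$ and
\[
 \dec(uw)=\frac{(X_u+\xi,\;Y_u+\eta)}{T_u+\tau}.
\]
Therefore
\begin{equation}\label{eq:res}
 uw\in L_N\iff G(z_u+(\xi,\tau))=Y_u+\eta\iff\Delta_{z_u}(\xi,\tau)=e_u+\eta .
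\end{equation}
By Lemma~\ref{lem:profile}, the last condition depends on $u$ only through its type. The second claim follows
from $|\eta|\le1$. \qed
\end{proof}

\subsubsection*{Counting residuals.}
The \emph{pattern} of $z\in\Reals^{m+1}$ records, for all $i$ and all nodes $v$ of $l_i$, which of the intervals
\[
 (-\infty,-\Lambda_i),\qquad[-\Lambda_i,0),\qquad[0,\Lambda_i),\qquad[\Lambda_i,\infty)
\]
contains $p_v(z)$. A \emph{cell} is a nonempty set consisting of all points with a given pattern. A node is
\emph{critical} in a cell if its interval is one of the two bounded ones.

A cell determines diagonal matrices $E_1,\ldots,E_k$: the entry for a node $v$ is $0$ if $v$ uses ReLU and $p_v<0$
on the cell, and it is $1$ otherwise. Let $E_0$ be the identity matrix, and define linear maps on
$\Reals^{m+1}$ by
\[
 P_0(x,t)=x,\qquad P_i(x,t)=C_iE_{i-1}P_{i-1}(x,t)+tb_i .
\]
On the cell we have $p_i=P_i$ for $i\ge1$, and $G=E_kP_k$. For a node $v$ of $l_i$, let $P_v$ be the corresponding
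component of $P_i$.

\begin{lemma}\label{lem:cells}
There are at most $U^6$ cells. For each cell and each $i\ge1$, the linear forms $P_v$ of all nodes in the layers
$l_i,\ldots,l_k$ together span a space of dimension at most $r_i+1$.
\end{lemma}

The next lemma controls fractional parts.

\begin{lemma}\label{lem:lattice}
For each cell, the group $\Gamma=\{z\in\Ints^{m+1}\mid P_v(z)\in\Ints\text{ for all nodes }v\}$ has index at
most $D^2$ in $\Ints^{m+1}$.
\end{lemma}

\begin{lemma}\label{lem:count}
The nonempty live words have at most $2^{24\mu-1}$ different types.
\end{lemma}
\begin{proof}
Let $u$ range over the nonempty live words. First fix the sign letter, the flag, the cell of $z_u$, and the
coset of $z_u$ modulo the group $\Gamma$ of that cell. By Lemmas~\ref{lem:cells} and~\ref{lem:lattice} there are
at most $2^{m+n+1}U^6D^2$ choices. Each choice determines every $p_v(z_u)$ modulo $\Ints$. Since
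$e_u=Y_u-E_kP_k(z_u)$, it also determines $e_u$ modulo $\Ints^n$.

Next we count profiles. The entries of non-critical nodes are determined by the cell. The entry of a critical
node $v$ is $P_v(z_u)$. Choose a set $B$ of critical nodes whose forms $P_v$ are a basis of the span of the forms
of all critical nodes. The entries at $B$ then determine the profile. A node of $B$ in layer $l_i$ has at most
$2\Lambda_i+1\le3\Lambda_i$ possible entries. We have $|B|\le m+1$, and by Lemma~\ref{lem:cells} at most
$r_j+1\le2r_j$ nodes of $B$ lie in $l_j,\ldots,l_k$. The factor $M_j^3$ occurs in $\Lambda_i$ only for $i\ge j$.
Hence the number of profiles is at most
\[
 3^{m+1}\prod_{j=1}^k(M_j^3)^{2r_j}=3^{m+1}U^6 .
\]

Finally, fix the profile too, and count offsets. Take one point $z$ with this profile and let $S$ be the image of
$\Delta_z$. By Lemmas~\ref{lem:profile} and~\ref{lem:type}, $S\subseteq[-\Lambda_k,\Lambda_k]^n$ and $e_u$ is within
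distance $1$ of a point of $S$. The set $S$ is covered by the affine subspaces $\mathrm{im}(E_kP_k)-G(z)$, one for
each cell. There are at most $U^6$ of them.

Let $A$ be one of these subspaces. Its dimension $d$ is at most $r_k+1\le2r_k$. Consider points of $S\cap A$ with
pairwise distances greater than $1$. Within $A$, the balls of radius $1/2$ around them are disjoint and lie in a
ball of radius $2\Lambda_k+1/2$ around any one of them. Comparing $d$-dimensional volumes, their number is at most
\[
 (4\Lambda_k+1)^d\le(5\Lambda_k)^{2r_k}\le25^nU^6,
\]
where we used $r_k\le n$ and $r_k\le r_j$ for all $j$. Take a maximal such set of points for every $A$. Every point
of $S$ is within distance $1$ of a chosen point, so $e_u$ is within distance $2$ of one. A ball of radius $2$
contains at most $5^n$ points of a coset of $\Ints^n$. This leaves at most $125^nU^{12}$ offsets.

The product of the three bounds is $6^{m+1}250^nU^{24}D^2\le2^{24\mu-1}$. \qed
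\end{proof}

\subsubsection*{The deterministic automaton.}
The following lemma makes the construction effective.

\begin{lemma}\label{lem:live}
Given $N$ and a word $u$ of length $\ell\ge1$, one can decide whether $u$ is live, and if so compute its type, in
time $2^{\BigO{\mu}}\ell^{\BigO{1}}$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every DNN $N$ there is a \FGWDBA $\Aut{A}_N$ of size at most $2^{24\mu(N)}$ that recognises $L_N$. It can be
computed in time $2^{\BigO{\mu(N)}}$. In particular, its size is
\begin{enumerate}
\item $2^{\BigO{\measure{N}^{3/2}}}$ for every $N$,
\item $2^{\BigO{\measure{N}}}$ if the parameters of each $l_i$ have absolute value $2^{\BigO{\hat n_i}}$, and
\item $2^{\BigO{m+n+\sum_ir_i(\beta_i+\log\hat n_i)}}$ if each $l_i$ has precision $\beta_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
The states are an initial state and the types of the nonempty live words. Lemma~\ref{lem:count} bounds their
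number, and Lemma~\ref{lem:measure} gives the three special cases. Choose a live representative $u_q$ of each type
$q$, and let the empty word represent the initial state. On a letter $a$, the automaton moves from $q$ to the
type of $u_qa$ if $u_qa$ is live, and it blocks otherwise. The accepting states are the types whose flag is set.
The flag is set by the dot letter and never reset, so this is a \FGWDBA.

We claim that $\Aut{A}_N$ has a run on a finite word $u$ iff $u$ is live, and that this run ends in a state $q$ with
$u_q^{-1}L_N=u^{-1}L_N$. This holds for the empty word. If $u$ is not live, then neither is $ua$, and there is no
run on either word. If $u$ is live and leads to $q$, then $ua$ and $u_qa$ have the same residual. So the transition
on $a$ exists iff $ua$ is live, and by Lemma~\ref{lem:type} the representative of its target has this residual
too. The claim follows by induction.

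Thus $\Aut{A}_N$ accepts $w$ iff $w$ contains the dot letter and all its prefixes are live. Every $w\in L_N$ has these
properties. Conversely, a word $w$ with these properties is well-formed. Its prefix with $j$ letters after the dot
extends to some $w_j\in L_N$, and $|\dec(w_j)-\dec(w)|\le2^{-j}$. The graph of the continuous function $N$ is
closed, so $w\in L_N$.

To compute the reachable part of $\Aut{A}_N$, use breadth-first search and take the first word found for each type as
its representative. Representatives have length at most $2^{24\mu}$, and there are $5^{m+n}$ letters. The time
bound follows from Lemma~\ref{lem:live}. \qed
\end{proof}

\subsubsection*{An unambiguous automaton.}
Thm.~\ref{thm:det} will show that the assumption in part~2 of Thm.~\ref{thm:main} cannot be dropped. It can be
dropped if we only ask for unambiguity.

\begin{theorem}\label{thm:unamb}
For every DNN $N$ there is an unambiguous \FGWNBA of size $2^{\BigO{\measure{N}}}$ that recognises $L_N$.
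\end{theorem}
\begin{proof}
A \emph{stream} is a sequence $(d_j)_{j\in\Ints}$ over $\{-1,0,1\}$ that vanishes for all sufficiently negative
$j$. Its value is $\sum_jd_j2^{-j}$. Each track of a well-formed word gives a stream: multiply its bits by its
sign, place the first bit after the dot at $j=1$, and pad with zeros on the left. We treat biases as weights on the
\emph{unit stream}, which is $0$ for $j\le0$ and $1$ for $j\ge1$.

\emph{Streams for the nodes.} We assign streams to the nodes, layer by layer. Multiply the parameters of a node
$v$ by $\den(v)$, and let $H$ be the sum of the absolute values of the resulting integers. Let $I_j$ be the linear
combination, with these integer coefficients, of the $j$-th digits of the streams entering $v$. Let $\ell\ge1$ be
least such that $K=\den(v)2^\ell\ge2H$. Then $|I_j|\le K/2$ and
$2^\ell\le K\le\max\{2\den(v),4H\}=2^{\BigO{\measure{v}}}$. Starting from $R_j=0$ for sufficiently negative $j$, define
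\begin{equation}\label{eq:online}
 R_j=2R_{j-1}+I_j-Kd_{j-\ell},
\end{equation}
where $d_{j-\ell}=0$ if $|2R_{j-1}+I_j|\le K/2$, and otherwise $d_{j-\ell}$ is the sign of $2R_{j-1}+I_j$. By
induction, $R_j$ is an integer with $|R_j|\le K/2$. Multiplying \eqref{eq:online} by $2^{-j}$ and summing gives
$\sum_jI_j2^{-j}=\den(v)\sum_jd_j2^{-j}$. So the value of $(d_j)$ is the argument of the activation function of $v$.

This value is at most $0$ if the first nonzero digit of $(d_j)$ is $-1$, and at least $0$ otherwise. Accordingly,
the stream leaving $v$ is the zero stream if $v$ uses ReLU and that digit is $-1$, and it is $(d_j)$ otherwise. Its
$j$-th digit depends only on $d_j$ and on the first nonzero digit up to position $j$, if there is one.

For a node of the last layer, compare its outgoing stream $(o_j)$ with the stream $(y_j)$ of its output track by
means of the integers $S_j=\sum_{i\le j}2^{j-i}(o_i-y_i)$. They satisfy $S_j=2S_{j-1}+o_j-y_j$, and $S_j$ is within
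$2$ of $2^j$ times the difference of the two values. So the values agree iff $|S_j|\le2$ for all $j$.

\emph{The automaton.} A \emph{configuration} at position $j$ stores, for each node, the number $R_j$, the digits
$d_{j-\ell+1},\ldots,d_j$, and the first nonzero digit so far (or $0$). For each output it stores
$S_j\in\{-2,\ldots,2\}$. A node contributes at most $(K+1)3^{\ell+1}$ possibilities, so there are
$2^{\BigO{\measure{N}}}$ configurations.

A \emph{step} from $j-1$ to $j$ receives the $j$-th digits of the tracks and of the unit stream. It guesses $d_j$ for
every node, which determines all $I_j$. It blocks unless each stored digit $d_{j-\ell}$ is the one prescribed for
\eqref{eq:online} and all $|S_j|\le2$. Otherwise it updates the configuration. Call a configuration \emph{initial}
if it is reachable from the all-zero configuration by finitely many steps that receive only zeros.

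On the sign letter, the automaton stores the signs and moves to any initial configuration. It performs one step
per bit letter. The dot letter is allowed once and sets a flag, which also serves as the digit of the unit stream.
There are no other transitions, and the states with the flag set are accepting. This is a \FGWNBA of size
$2^{\BigO{\measure{N}}}$.

If $w\in L_N$, the streams defined above yield an accepting run. Conversely, consider any accepting run on a word
$w$. Then $w$ is well-formed. Extend the run to the left by steps witnessing that its first configuration is
initial, and before these by all-zero configurations. The guessed digits now form streams that obey
\eqref{eq:online} and its selection rule. By induction on the layer, and within a layer on $j$, they are the streams
defined above. Hence the run is determined by $w$. Since all $|S_j|\le2$, we also have $w\in L_N$. \qed
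\end{proof}

\section{Lower Bounds}
\label{sec:lower}

All networks in this section use ReLU in every layer. Parameters that are not mentioned are $0$. In words, signs
that are not mentioned are $+$, and integer or fractional parts that are not mentioned consist of zeros.

\begin{theorem}\label{thm:nba}
For every architecture $(n_0,\ldots,n_k)$ and all integers $\beta_1,\ldots,\beta_k\ge1$ there is a DNN $N$ with this
architecture, in which $l_i$ has precision $\beta_i$, such that every NBA for $L_N$ has at least
$2^{(m+n+\sum_ir_i\beta_i)/6}$ states.
\end{theorem}
\begin{proof}
A \emph{fooling set} is a family of words $u_aw_a\in L_N$, with $u_a$ finite, such that for $a\neq a'$ at least one
of $u_aw_{a'}$ and $u_{a'}w_a$ is not in $L_N$. Fix an accepting run on each $u_aw_a$. The states reached after the
prefixes $u_a$ are distinct, since otherwise two runs could exchange their suffixes. We give four networks with
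fooling sets.

(i) Let the first output be $\relu(x_1+\dots+x_m)$, computed in $l_1$ and copied by the later layers. For
$a\subseteq\{1,\ldots,m\}$, write $+1$ on the input tracks in $a$, write $-0$ on the other input tracks, and write
the cardinality of $a$ on the first output track. Let $u_a$ be the sign letter and $w_a$ the rest. Then
$u_{a'}w_a\in L_N$ iff $a\subseteq a'$. This gives $2^m$ states.

(ii) Let all outputs be constantly $1$. For $a\subseteq\{1,\ldots,n\}$, write $+1.0^\omega$ on the output tracks in
$a$ and $+0.1^\omega$ on the other output tracks, and cut after the dot. Mixing two such words puts the value $0$
or $2$ on some output track. This gives $2^n$ states.

(iii) Let $B=\sum_i\beta_i$. Using the weight $2^{\beta_i}$ in $l_i$, let the first output be $\relu(2^Bx_1)$. For an
integer $0\le a<2^B$, let $u_a$ end with the dot and give the first output the integer part $a$. Let $w_a$ give
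$x_1$ the fractional part $a2^{-B}$. Then $u_aw_{a'}\in L_N$ iff $a=a'$. This gives $2^B$ states.

(iv) We run several copies of (iii) in parallel. Let $c_i=\lfloor(r_i-1)/2\rfloor$, so that
$c_1\ge\dots\ge c_k\ge0$. For $1\le j\le c_1$ let $h_j=\max\{i\mid c_i\ge j\}$ and $B_j=\beta_1+\dots+\beta_{h_j}$.
Reserve for $j$ a pair of inputs $(x_j,x_j')$ and a pair of nodes in each of $l_1,\ldots,l_{h_j}$. From the values
$(y,y')$ of the preceding pair, the pair in $l_i$ computes
\begin{align*}
 &\bigl(\relu(2^{\beta_i}y),\ \relu(y')\bigr)&&\text{if }i<h_j,\\
 &\bigl(\relu(2^{\beta_i}y-y'),\ \relu(y'-2^{\beta_i}y)\bigr)&&\text{if }i=h_j .
\end{align*}
Each $l_i$ with $i\ge2$ has one further node. It adds up the further node of $l_{i-1}$, if present, and all pairs of
$l_{i-1}$ with $h_j=i-1$. This fits the architecture, because $2c_1\le m$ and $2c_i+1\le n_i$. On non-negative
inputs, all outputs vanish iff $x_j'=2^{B_j}x_j$ for all $j$.

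For an integer tuple $a$ with $0\le a_j<2^{B_j}$, let $u_a$ end with the dot and give each $x_j'$ the integer part
$a_j$. Let $w_a$ give each $x_j$ the fractional part $a_j2^{-B_j}$. Then $u_aw_{a'}\in L_N$ iff $a=a'$. This gives
$2^{B'}$ states, where $B'=\sum_jB_j=\sum_ic_i\beta_i$.

Since $r_i\le2c_i+2$, we have $m+n+\sum_ir_i\beta_i\le m+n+2B+2B'\le6\max\{m,n,B,B'\}$. So one of the four networks
is as required. \qed
\end{proof}

Together with part~3 of Thm.~\ref{thm:main}, this determines the worst case for each architecture.

\begin{corollary}\label{cor:tight}
Fix any architecture and any precisions $\beta_i\ge\log\hat n_i$. Over all DNN $N$ with these data, the largest size
of a smallest automaton for $L_N$ is $2^{\Theta(m+n+\sum_ir_i\beta_i)}$, with absolute implied constants. This holds
both for NBA and for \FGWDBA.
\end{corollary}

For the architecture $(1,1)$, Thm.~\ref{thm:nba} gives the lower bound $2^{\Omega(\measure{N})}$, which matches
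Thm.~\ref{thm:unamb}. In terms of $\measure{N}$, deterministic automata can be larger. The reason is that one large
weight can serve many nodes of the next layer, although it is counted only once in $\measure{N}$.

\begin{theorem}\label{thm:det}
For every $h\ge1$ there is a DNN $N$ with three layers, one output and $\measure{N}=\Theta(h^2)$ such that every
deterministic B\"uchi, parity or Muller automaton for $L_N$ has at least
$2^{h^3}=2^{\Omega(\measure{N}^{3/2})}$ states.
\end{theorem}
\begin{proof}
Let $B=h^2$. The inputs are $x_0,\ldots,x_h$. The first layer computes $y_0=\relu(2^Bx_0)$ and $y_j=\relu(x_j)$ for
$1\le j\le h$. The second computes $\relu(y_0-y_j)$ and $\relu(y_0-y_j-1)$ for each such $j$. The third averages the
$h$ differences of these pairs, using weights $\pm1/h$. Then $\measure{N}=\Theta(B+h^2)$, and on non-negative inputs
\[
 N(x)=\frac1h\sum_{j=1}^h\phi(2^Bx_0-x_j),\qquad\text{where }\phi(t)=\min\{1,\max\{0,t\}\}.
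\]
For $a\in\{0,\ldots,2^B-1\}^h$, let $u_a$ end with the dot and give each $x_j$ with $j\ge1$ the integer part $a_j$.
The residual $u_a^{-1}L_N$ consists of the fractional expansions of the points on the graph of
\[
 f_a\colon[0,1]^{h+1}\to[0,1],\qquad f_a(\xi)=\frac1h\sum_{j=1}^h\phi(2^B\xi_0-a_j-\xi_j).
\]
In particular, it is nonempty and determines $f_a$.

Let $a\ne a'$, say $a_j<a_j'$. Set $\xi_0=(a_j+1)2^{-B}$ and vary only $\xi_j$. The $j$-th summand is $1-\xi_j$ in $f_a$
and $0$ in $f_{a'}$, and all other summands are constant. So $f_a\ne f_{a'}$. Hence $L_N$ has at least $2^{hB}$
nonempty residuals. In a deterministic automaton of any of the stated kinds, prefixes that lead to the same state
have the same residual. \qed
\end{proof}

The worst case can also be determined for sparse representations. Let $s$ be the number of inputs and nodes plus
the total size of the \emph{nonzero} parameters. Then $r_i\le s$ and $\sum_i(\log M_i+\log D_i)=\BigO{s}$, so
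Thm.~\ref{thm:main} gives $2^{\BigO{s^2}}$ states. This is tight as well. In the last proof, take $B=h$ and move the
factor $1/h$ to a fourth layer. Then $s=\BigO{h}$, and there are at least $2^{h^2}$ nonempty residuals.

\section{Use Cases: Analysing DNN Using \FGWDBA}
\label{sec:use}

A \FGWDBA is a \FGWNBA, so $\Aut{A}_N$ can replace the automaton of \cite{SABL24} in the reductions given there for
robustness, reachability and sufficient reasons. We describe two applications that use its determinism.

\subsubsection*{Measuring the set of counterexamples.}
An emptiness test shows whether an unwanted output occurs. One may also want to know how often it occurs. Let
$\varphi$ be a nonempty conjunction of rational inequalities $c\cdot y\le b$ on the outputs of $N$. Obtain
$N_\varphi$ by appending a layer with one node $\relu(c\cdot y-b)$ per inequality.

\begin{theorem}\label{thm:prob}
The encodings of the inputs $x$ for which $N(x)$ satisfies $\varphi$ are recognised by a \FGWDBA of size
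$2^{\BigO{\mu(N_\varphi)}}$. The probability that a uniformly random $x\in[0,1]^m$ has this property can be computed
exactly in time $2^{\BigO{\mu(N_\varphi)}}$.
\end{theorem}
\begin{proof}
The property holds iff $N_\varphi(x)=0$. Keep those transitions of $\Aut{A}_{N_\varphi}$ whose output tracks carry only
$+$, only $0$ or only dots, and erase these tracks. The erased part of a letter is determined by the remaining
part, so the result is deterministic. Now let it read the all-positive sign letter, the dot letter, and then
independent uniformly random bit letters. This defines a finite Markov chain with rational transition
probabilities. We want the probability that it never blocks, and this is found in time polynomial in the size of
the chain by solving a linear system. \qed
\end{proof}

\subsubsection*{Comparing networks.}
S\"alzer et al.\ \cite[Sect.~5]{SABL24} suggest comparing two DNN through the symmetric difference of their
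languages, and they expect this to require automata beyond \FGWNBA. In fact a small \FGWDBA suffices.

\begin{theorem}\label{thm:diff}
Let $N_1,N_2$ be DNN with the same input and output dimensions. The symmetric difference of $L_{N_1}$ and $L_{N_2}$
is recognised by a \FGWDBA of size $2^{\BigO{\mu(N_1)+\mu(N_2)}}$.
\end{theorem}
\begin{proof}
Add to each $\Aut{A}_{N_i}$ a rejecting sink $\bot$ that is entered instead of blocking. Form the product and delete
$(\bot,\bot)$. Let a pair be accepting if one component is accepting and the other is $\bot$. No transition leaves
the set of accepting pairs. A word is accepted iff one automaton accepts it and the other blocks. This is the
symmetric difference, because each $\Aut{A}_{N_i}$ rejects a well-formed word only by blocking. \qed
\end{proof}

\section{Discussion and Outlook}
\label{sec:outlook}

We have shown that the graph of a DNN is recognised by a deterministic eventually-always weak automaton of singly
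exponential size (Thm.~\ref{thm:main}). For fixed-point parameters, a layer contributes to the exponent in
proportion to the smallest dimension up to that layer, and only logarithmically in its own dimensions. For
arbitrary parameters, determinism raises the worst-case exponent from $\measure{N}$ to $\measure{N}^{3/2}$
(Thms.~\ref{thm:main}--\ref{thm:det}).

Our bounds are tight only up to constant factors in the exponent. We have not optimised these, and we make no
claim of practical efficiency. Cor.~\ref{cor:tight} assumes $\beta_i\ge\log\hat n_i$. For lower precision, as in
wide networks with ternary weights, the upper and lower exponents can differ by a factor logarithmic in the width,
and the exact order remains open. It would also be useful to know which projections of $L_N$ have small
deterministic automata, since this governs the cost of specifications with quantifier alternation.

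\appendix
\section{Proofs}
\label{sec:proofs}

\subsubsection*{Lemma \ref{lem:measure}.}
Every parameter has size at least $1$. Hence $m+n\le2\measure{N}$ and $r_i\hat n_i\le n_{i-1}n_i\le\measure{l_i}$.
Also $\log D_i\le\sum_{v\in l_i}\log\den(v)\le\measure{l_i}$. It follows that
\[
 \mu(N)\le3\measure{N}+\sum_ir_i\log M_i .
\]
For part~1, use $\log M_i\le\measure{l_i}$ and $r_i\le r_1\le\sqrt{n_0n_1}\le\sqrt{\measure{N}}$. For part~2, use
$r_i\log M_i\le c\,r_i\hat n_i\le c\measure{l_i}$. Part~3 follows directly from the definition of $\mu$, because
$M_i\le2^{\beta_i}\hat n_i$ and $D_i\le2^{\beta_ir_i}$. \qed

\subsubsection*{Lemma \ref{lem:profile}.}
Fix $\zeta=(\xi,\tau)$ with $|\zeta|\le1$. We show by induction on $i$ that $g_i(z+\zeta)-g_i(z)$ has norm at most
$\Lambda_i$ and depends on $z$ only through $\pi(z)$. For $i=0$ it equals $\xi$. For $i\ge1$, the vector
\[
 \varepsilon=p_i(z+\zeta)-p_i(z)=C_i\bigl(g_{i-1}(z+\zeta)-g_{i-1}(z)\bigr)+\tau b_i
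\]
depends on $z$ only through $\pi(z)$. Since $n_{i-1}+1\le M_i^2$, it satisfies
$|\varepsilon|\le(n_{i-1}+1)M_i\Lambda_{i-1}\le\Lambda_i$. This settles the case where $\sigma_i$ is the identity.

For a ReLU node $v$, the difference $\relu(p_v(z)+\varepsilon_v)-\relu(p_v(z))$ has absolute value at most
$|\varepsilon_v|$. It equals $\varepsilon_v$ if $p_v(z)\ge\Lambda_i$, and $0$ if $p_v(z)\le-\Lambda_i$. In the remaining
case the profile contains $p_v(z)$ itself. \qed

\subsubsection*{Lemma \ref{lem:cells}.}
We have $P_i(x,0)=Ax$ for $A=C_iE_{i-1}C_{i-1}\cdots E_1C_1$, and $A$ has rank at most $r_i$. For $j\ge i$, the vector
$P_j(x,0)$ is a linear function of $Ax$. So all forms in question lie in the span of the rows of $A$ and the
coordinate $t$. This proves the second claim.

For the first claim, fix a pattern that occurs on the layers before $l_i$. It determines $P_i$, and for all $z$ with
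this pattern, $p_i(z)$ lies in the space $V=\mathrm{im}\,P_i$ of dimension $d\le r_i+1\le2r_i$. The pattern on $l_i$
is determined by the outcomes of $3n_i$ tests of the form $y_v\ge\theta$ at $y=p_i(z)$. Choose one witness in $V$ for
each combination of outcomes that occurs. Lower all thresholds $\theta$ by an amount so small that the outcomes at
the witnesses do not change and no test holds with equality at a witness.

The tests that are not constant on $V$ now define at most $3n_i$ hyperplanes in $V$, and the witnesses lie in
distinct open regions. By Buck's theorem \cite{Buc43}, $h$ hyperplanes cut $\Reals^d$ into at most
$\sum_{j\le d}\binom hj\le(h+1)^d$ open regions. So the pattern has at most $(3n_i+1)^{2r_i}\le M_i^{6r_i}$ extensions
to $l_i$. Multiplying over all layers gives $U^6$. \qed

\subsubsection*{Lemma \ref{lem:lattice}.}
Let $\Gamma_0=\Ints^{m+1}$ and $\Gamma_i=\{z\in\Gamma_{i-1}\mid P_i(z)\in\Ints^{n_i}\}$, so that $\Gamma=\Gamma_k$. It
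suffices to show $[\Gamma_{i-1}:\Gamma_i]\le D_i^2$. With $H=P_i(\Gamma_{i-1})$ we have
$\Gamma_{i-1}/\Gamma_i\cong H/(H\cap\Ints^{n_i})$.

For $z=(x,t)\in\Gamma_{i-1}$, both $t$ and $E_{i-1}P_{i-1}(z)$ are integral. Hence $P_v(z)\in\den(v)^{-1}\Ints$ for each
node $v$ of $l_i$, and the index is at most $\prod_{v\in l_i}\den(v)$.

Moreover, $H$ is a subgroup of $\den(l_i)^{-1}\Ints^{n_i}$, and by Lemma~\ref{lem:cells} it lies in a real subspace of
dimension at most $r_i+1$. So $H$ is free abelian of rank at most $r_i+1$. Since
$\den(l_i)H\subseteq H\cap\Ints^{n_i}$, the index is also at most $\den(l_i)^{r_i+1}\le\den(l_i)^{2r_i}$. The smaller of
the two bounds is at most $D_i^2$. \qed

\subsubsection*{Lemma \ref{lem:live}.}
The layer $l_i$ has at most $M_i^3$ parameters. Each has denominator at most $\den(l_i)\le D_i$ and absolute value at
most $M_i$. Since $k\le\mu$, we get $\measure{N}=2^{\BigO{\mu}}$. The numbers $\Lambda_i$ and the coefficients of the maps
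$P_i$ have bit length polynomial in $\measure{N}$. The type of $u$ is obtained by evaluating the $p_i$ and $g_i$ at
$z_u$, in time polynomial in $\measure{N}+\ell$.

We use that rational linear programs can be solved in polynomial time, as can the feasibility problem for systems of
strict and non-strict linear inequalities \cite{Sch86}. First enumerate the cells. Extend patterns node by node, in
the order of the layers, and discard those that no point realises. Each test concerns a linear system, and by
Lemma~\ref{lem:cells} at most $U^6$ partial patterns survive at each stage.

A word that is not a prefix of a well-formed word is not live. For any other $u$, the triples $(\xi,\eta,\tau)$ that
arise from continuations in the proof of Lemma~\ref{lem:type} are exactly the following. Each coordinate of
$(\xi,\eta)$ lies in $[0,1]$ or $[-1,0]$, according to its sign in $u$. Furthermore, $\tau=0$ if $u$ contains the dot
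letter, and $\tau\in\{1,\frac12,\frac14,\ldots\}$ otherwise. By \eqref{eq:res} and the continuity of $G$, the word $u$
is live iff, for some cell and some such triple, $z_u+(\xi,\tau)$ lies in the closure of the cell and
\[
 E_kP_k(z_u+(\xi,\tau))=Y_u+\eta .
\]
The closure of a cell is obtained by making its defining inequalities non-strict.

Fix a cell and relax the condition on $\tau$ to $0\le\tau\le1$. The solutions then form a polytope. If it is nonempty,
two linear programs compute the closed interval of values that $\tau$ takes on it. It remains to check whether this
interval contains $0$ in the first case, or a number $2^{-j}$ with $j\ge0$ in the second. In the second case, the
answer is no if the upper endpoint is $0$. Otherwise, compare the largest $2^{-j}$ not exceeding the upper endpoint
with the lower endpoint. The total time is $2^{\BigO{\mu}}\ell^{\BigO{1}}$. \qed

\end{document}
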